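# Delay Identifiability from a Single Directed Path

Claude

*Autonomous unpublished manuscript*

## Abstract

When the delay between a cause and its effect changes over time, the causal graph of a time series no longer repeats. Cornanguer, Kaltenpoth, and Vreeken showed that, in their autoregressive model, the graph and all delay functions are nevertheless identifiable. Their proof recovers the skeleton, orients the lagged edges, and treats the instantaneous edges in three cases. We prove the same theorem with a single conditional independence. If an effect arrives later in one model than in another, the history of its cause forms a path that is open in the first model, between two observations that the second model declares conditionally independent. The proof needs no skeleton, no colliders, and no case distinction.

## 1 Introduction

A causal model is identifiable if its observational distribution determines its causal structure. For time series, the order of time gives the direction of every lagged effect. The difficulty lies with instantaneous effects, especially when two series influence each other.

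Cornanguer, Kaltenpoth, and Vreeken [1] study this question for effects whose delay varies, so that one causal relation can be lagged at some times and instantaneous at others. Their main theorem identifies the full causal graph and every delay function. Its proof first recovers the undirected edges and orients those with positive lag. For an instantaneous edge, it then distinguishes whether the two series cause each other, have a one-way relation that is sometimes lagged, or have a one-way relation that is never lagged. The last case uses the identifiability of unshielded colliders.

We compare *arrival times* instead. Suppose that the effect of $X^i_s$ on series $j$ arrives at time $t$ in one model, and earlier or not at all in another. We test $X^j_t$ against the first observation $X^i_1$ of the cause. That observation lies in the past even when the edge in question is instantaneous, so no edge has to be oriented.

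We contribute (1) a proof of the identifiability theorem of [1] directly from the definitions of the Markov and faithfulness conditions, and (2) its finite-window version by the same argument, with the minimal window length.

## 2 Preliminaries

We first fix the graphical notation, and then state the two properties that connect a graph to a distribution.

### 2.1 Causal Graphs for Time Series

We observe $N$ series $X^1,\dots,X^N$ at times $t=1,2,\dots$. The *full causal graph* $G$ is a directed acyclic graph on the observations $X^i_t$ in which no edge points backwards in time. Edges within one time step are allowed.

The *summary graph* has an edge $X^i\to X^j$ whenever $G$ has some edge $X^i_s\to X^j_t$, and it may be cyclic. We let $\mathrm{Pa}(j)$ be the set of summary parents of $X^j$ other than $X^j$ itself.

### 2.2 Markov and Faithfulness Conditions

We use the standard conditions [4, 8] on a distribution $P$ and a graph $G$ only in the following form.

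**(M)** If $P$ is *Markov* to $G$, and $U\ne V$ is neither a parent nor a descendant of $V$, then $U$ and $V$ are independent given the parents of $V$.

**(F)** If $P$ is *faithful* to $G$, and a directed path from $U$ to $V$ has no node in the finite set $S$, then $U$ and $V$ are dependent given $S$.

Property (M) is an instance of the local Markov condition. Property (F) is an instance of the definition of faithfulness: a directed path has no colliders, so it is open given any set that it avoids.

## 3 Theory

We now recall the model of [1], describe its graph by arrival times, and state the theorem.

### 3.1 Causal Model

Each $X^i\in\mathrm{Pa}(j)$ has a delay function $g_{i\to j}:\mathbb N\to\{0,\dots,\tau_{\max}\}$, and

$$
X^j_t=a_jX^j_{t-1}+\sum_{X^i\in\mathrm{Pa}(j)}\ \ \sum_{s:\ s+g_{i\to j}(s)=t} f_{i\to j}(X^i_s)+\varepsilon_{j,t}. \tag{1}
$$

Here $a_j\neq0$, the functions $f_{i\to j}$ are non-constant, and the innovations are centered and jointly independent. Terms with a time index below $1$ are omitted. As in [1], effects do not overtake each other, meaning that $s+g_{i\to j}(s)$ is nondecreasing in $s$.

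The full graph, which is required to be acyclic, consists of the autoregressive edges $X^j_{t-1}\to X^j_t$ and the edges $X^i_s\to X^j_{s+g_{i\to j}(s)}$ for $X^i\in\mathrm{Pa}(j)$.

For every pair $i\ne j$, we define the *arrival function*

$$
h_{i\to j}(s)=\begin{cases}s+g_{i\to j}(s)&\text{if }X^i\in\mathrm{Pa}(j),\\ 1&\text{otherwise.}\end{cases}
$$

The value $1$ lets us treat a missing relation as one whose effects all arrive as early as possible. Every arrival function is nondecreasing and at least $1$, and

$$
X^i_s\to X^j_t\ \text{ is an edge}\iff h_{i\to j}(s)=t\qquad\text{for all }t\ge2. \tag{2}
$$

### 3.2 Identifiability

The following is Theorem 3.1 of [1], with the meaning of identifiability written out.

**Theorem 3.1** (Delay identifiability)**.** *Let two causally sufficient models of the form (1), each Markov and faithful to its own full causal graph, induce the same distribution $P(X)$. Then they have the same full causal graph and the same delay functions $g_{i\to j}$, $i\neq j$.*

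Appendix A.1 gives the proof. The idea is that any set which makes $X^i_1$ independent of $X^j_t$ must cut the path $X^i_1\to\dots\to X^i_s\to X^j_t$. In a model where the effect of $X^i_s$ arrives before time $t$, the effects of $X^i_1,\dots,X^i_{s-1}$ do too. The parents of $X^j_t$ in that model therefore miss the path.

For a record that ends at time $T$, the claim of [1, App. A.3] concerns source times up to $T-\tau_{\max}$, since later effects may arrive unobserved. The same proof covers this version.

**Corollary 3.2** (Finite windows)**.** *Let the assumptions of Theorem 3.1 hold on the times $1,\dots,T$, where $T\ge\tau_{\max}+2$. Then the two models have the same summary graph, and their delay functions agree at all $s\le T-\tau_{\max}$.*

The lower bound on $T$ loses nothing. For $T\le\tau_{\max}$ the range of source times is empty, and for $T=\tau_{\max}+1$ identifiability can fail (Appendix A.2).

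## 4 Related Work

Conditional independences determine a directed acyclic graph up to its skeleton and unshielded colliders [9]. Constraint-based causal discovery accordingly finds adjacencies first and orients them afterwards [8]. Conditioning on the parents of a node in one graph, so as to contradict faithfulness to another, is a standard device of this theory, and we use it here.

It is also well known that the past of a series helps to orient instantaneous edges. Peters et al. [5, Thm. 1(ii)] identify the full graph under faithfulness when every series depends on its own past, assuming time-invariant edges and an acyclic summary graph. PCMCI+ [7] exploits autocorrelation algorithmically. Reale et al. [6] use orientation rules to show that an instantaneous link in a structural vector autoregression is reversible only if its ends have the same lagged parents.

Closest to our argument is the work of Mastakouri et al. [3], from which we borrow the idea of testing the target against an *earlier* value of the candidate cause. They use it for causal feature selection, and Fesanghary [2] extends it to the discovery of lagged edges. Both assume time-invariant edges.

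The model and the theorem are due to Cornanguer et al. [1], whose proof is the only previous one we know. What we add is the one-sided comparison of arrival functions. It replaces skeleton recovery, collider detection, and the three orientation cases, and it identifies the summary graph in the same step.

## 5 Conclusion

Identifiability under time-varying delays reduces to one inequality: of two models with the same distribution, neither can have a later arrival time than the other. One directed path proves this for lagged, instantaneous, and missing edges alike. Feedback needs no separate treatment, because the argument for $X^i\to X^j$ never refers to the relation $X^j\to X^i$.

## References

[1] Lénaïg Cornanguer, David Kaltenpoth, and Jilles Vreeken. Causal discovery under time-varying delays. In *Advances in Neural Information Processing Systems*, 2026.

[2] Mohammad Fesanghary. CEDAR: Causal edge discovery for autoregressive processes. *arXiv:2607.20696*, 2026.

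[3] Atalanti A. Mastakouri, Bernhard Schölkopf, and Dominik Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. In *International Conference on Machine Learning*, 2021. arXiv:2005.08543.

[4] Judea Pearl. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2nd edition, 2009.

[5] Jonas Peters, Dominik Janzing, and Bernhard Schölkopf. Causal inference on time series using structural equation models. *arXiv:1207.5136*, 2012.

[6] Marco Reale, Anna Lin, Granville Tunnicliffe Wilson, Chris Price, and Blair Robertson. Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability. *arXiv:2611.40799*, 2026.

[7] Jakob Runge. Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. In *Conference on Uncertainty in Artificial Intelligence*, pages 1388–1397, 2020.

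[8] Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[9] Thomas Verma and Judea Pearl. Equivalence and synthesis of causal models. In *Conference on Uncertainty in Artificial Intelligence*, 1990.

## A Appendix

### A.1 Proof of Identifiability

**Theorem 3.1** (Delay identifiability)**.** *Let two causally sufficient models of the form (1), each Markov and faithful to its own full causal graph, induce the same distribution $P(X)$. Then they have the same full causal graph and the same delay functions $g_{i\to j}$, $i\neq j$.*

*Proof.* Let $G,G'$ be the two full graphs. Fix $i\ne j$, and let $h,h'$ be the two arrival functions from $i$ to $j$.

Suppose that $t:=h(s)>h'(s)$ for some $s$. Then $t\ge2$, so by (2) the graph $G$ contains the directed path

$$
X^i_1\to\dots\to X^i_s\to X^j_t .
$$

Let $S$ be the set of parents of $X^j_t$ in $G'$. For every $r\le s$ we have $h'(r)\le h'(s)<t$, so $X^i_r\notin S$ by (2). The path thus avoids $S$, and (F) for $G$ makes $X^i_1$ and $X^j_t$ dependent given $S$.

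In $G'$, however, $X^i_1$ is not a parent of $X^j_t$, and it is not a descendant because $1<t$. So (M) for $G'$ makes them independent given $S$, a contradiction.

Hence $h\le h'$, and by symmetry $h=h'$. Finally, $X^i\in\mathrm{Pa}(j)$ exactly when $h(2)>1$, and then $g_{i\to j}(s)=h(s)-s$. The models therefore have the same summary parents and the same delay functions, and so $G=G'$. $\square$

**Corollary 3.2** (Finite windows)**.** *Let the assumptions of Theorem 3.1 hold on the times $1,\dots,T$, where $T\ge\tau_{\max}+2$. Then the two models have the same summary graph, and their delay functions agree at all $s\le T-\tau_{\max}$.*

*Proof.* For $s\le T-\tau_{\max}$, both $h(s)$ and $h'(s)$ are at most $T$. The argument above then involves only observed nodes and gives $h(s)=h'(s)$. This range includes $s=2$, which determines whether $X^i\in\mathrm{Pa}(j)$. $\square$

### A.2 Limitations

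The following remarks describe the scope of the result. The proofs above do not depend on them.

**Order preservation.** We use the assumption of [1] that effects do not overtake each other, but only to avoid a case distinction. Without it, suppose again that $t=h(s)>h'(s)$. If the second model has no relation $X^i\to X^j$, then $S$ contains no node of series $i$ and the proof is unchanged. Otherwise $t>h'(s)\ge s$ and $X^i_s\notin S$, and the proof works with the path started at $X^i_s$.

**End of a window.** In the setting of Corollary 3.2, delays of effects that arrive after $T$ cannot in general be recovered. Every edge inside the window is still determined, except possibly for the direction of an edge $X^i_s\to X^j_s$ when $X^j_s$ also sends an effect to series $i$ that arrives after $T$.

To see this, take nodes $U,V$ that are adjacent in $G$, named so that $U$ is not a descendant of $V$ in $G'$. By (F) and (M), $U$ is a parent of $V$ in $G'$. By symmetry the adjacencies agree, and hence so do the lagged edges. Reversing $X^i_s\to X^j_s$ then requires that $X^j\in\mathrm{Pa}(i)$ and that $X^j_s$ has no observed lagged child in series $i$, which is the stated exception.

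**Short windows.** Let $T=\tau_{\max}+1$. Take two series $X\to Y$ with $g(1)=0$ and $g(s)=\tau_{\max}$ for $s\ge2$. Inside the window, the full graph is

$$
X_T\leftarrow\dots\leftarrow X_1\to Y_1\to\dots\to Y_T .
$$

Let all mechanisms be linear with coefficient $1/2$. Let the innovations be Gaussian, with variance $1$ for $X_1$ and $3/4$ elsewhere. The nodes at positions $k$ and $l$ of the displayed path then have covariance $2^{-|k-l|}$.

This distribution is Markov by construction, and it is also faithful. Indeed, its precision matrix is tridiagonal and strictly diagonally dominant, with negative entries next to the diagonal. Given any set of nodes, the conditional covariance of a maximal run of remaining nodes is the inverse of the corresponding block. The Neumann series shows that all entries of this inverse are positive, so any two nodes joined by an open path are dependent.

The distribution is invariant under exchanging $X$ and $Y$. The mirrored model $Y\to X$ therefore induces it as well, and the bound $T\ge\tau_{\max}+2$ cannot be lowered.
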